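# On the loss of strong uniqueness in tensor products of redundant dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gribonval and Nielsen proved that if $\ell^1$ minimization recovers every $m$-term expansion from a dictionary, then so does minimization of any admissible sparsity measure. We determine how much of this guarantee survives in the tensor product of two such real dictionaries. In the worst case, the $\ell^1$ guarantee in the product is exactly $\min(m,7)$ terms, and the $\ell^p$ guarantee, $0\le p\le1$, is of order $m^{4(1-p)/(4-3p)}$. We find the worst case for every admissible measure, up to absolute constants. We also find the sharp $\ell^p$ exponent when the factors only have an $\ell^q$ guarantee, $0<p\le q\le1$. Finally, we show that there is no $\ell^1$ loss if the product of the spreads of the factors is at least $12m$, a condition that is optimal up to a constant.

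## 1 Introduction

Dictionaries for images and multisensor data are often tensor products of two smaller ones. In source separation, for instance, one factor is the mixing matrix and the other contains the waveforms. One would like to certify sparse recovery in the product by examining the factors. In this paper we find the limits of doing so.

A **dictionary** is a finite spanning family of unit vectors, called atoms, written as the columns of a matrix $\mathbf D$. All our dictionaries are real and redundant. Following Gribonval and Nielsen [6, 7], let $\mathcal M$ be the class of nonzero, non-decreasing functions $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$ and $f(t)/t$ non-increasing. Each defines an **admissible sparsity measure** $\|x\|_f=\sum_k f(|x_k|)$.

Let $m_f(\mathbf D)$ be the largest $m$ such that every $x$ with at most $m$ nonzero entries uniquely minimizes $\|\cdot\|_f$ among the representations of $\mathbf Dx$. We write $m_p$ when $f(t)=t^p$, with $0^0=0$. The main result of [6] gives
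$$m_0(\mathbf D)\ge m_f(\mathbf D)\ge m_1(\mathbf D),\qquad f\in\mathcal M. \tag{1}$$

The **product** $\mathbf A\otimes\mathbf B$ maps a coefficient matrix $x$ to $\mathbf Ax\mathbf B^T$. Suppose that $\ell^1$ minimization recovers $m$ terms in each factor. We ask:

1/ how many terms must it recover in the product?

2/ does the answer improve with another sparsity measure?

Both questions concern the number
$$\kappa_f(m):=\min\{m_f(\mathbf A\otimes\mathbf B):\ m_1(\mathbf A)\ge m,\ m_1(\mathbf B)\ge m\},$$
where the factors may have any size.

**Theorem 1.** *For every $m\ge1$,*
$$\kappa_1(m)=\min(m,7).$$
*There are absolute constants $c,C>0$ such that, for all $m\ge1$ and $0\le p\le1$,*
$$c\,m^{\frac{4(1-p)}{4-3p}}\le\kappa_p(m)\le C\,m^{\frac{4(1-p)}{4-3p}}.$$

Thus Basis Pursuit may recover a million terms in each factor and fail on eight terms in the product. No $\ell^p$ measure with $p>0$ preserves the order of the original guarantee.

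Earlier results on products point the other way. Jokar and Mehrmann [8] showed that the spark of a product is the smaller of the two sparks, and its coherence the larger of the two coherences. In particular $\kappa_0(m)=m$. Duarte and Baraniuk [2] showed that small restricted isometry constants pass to products, but that hypothesis is strictly stronger than $\ell^1$ recovery [1]. Under our hypothesis, Friedland, Li and Schonfeld [3] recover $m$ terms by applying Basis Pursuit to one factor at a time. To our knowledge, the worst case of minimization in the product itself had not been determined for any $p>0$.

Section 2 treats $\ell^1$ minimization and the role of the spread, and ends with the eight-term example. Section 3 treats all admissible measures and weaker assumptions on the factors. We close with the consequences for sparse priors.

## 2 Conditions for $\ell^1$ uniqueness in a product

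We write $\|z\|_p=(\sum|z_k|^p)^{1/p}$, entrywise for matrices, and $z_1^*\ge z_2^*\ge\cdots$ for the ordered moduli of the entries. By [6, Lemma 1], $m_f(\mathbf D)\ge k$ if and only if
$$\sum_{l\le k}f(z_l^*)<\sum_{l>k}f(z_l^*)\quad\text{for all }z\in\operatorname{Ker}\mathbf D\setminus\{0\}. \tag{2}$$
In particular, any $m_f(\mathbf D)$ atoms are independent.

Two elementary bounds will be used throughout.

- If neither factor has two collinear atoms, the product has none. Then $m_f(\mathbf A\otimes\mathbf B)\ge1$ by the coherence bound [6, Lemma 4].
- The $2m+1$ vertices of a centered regular simplex have $m_f=m$ for every $f$. Since $m_f(\mathbf A\otimes\mathbf B)\le m_f(\mathbf A)$, the worst case is at most $m$.

The **spread** of a dictionary [6] is
$$Z_1(\mathbf D)=\min\{\|v\|_1:\ v\in\operatorname{Ker}\mathbf D,\ \|v\|_\infty=1\}.$$

**Theorem 2.** *Let $k\le\min(m_1(\mathbf A),m_1(\mathbf B))$. If $k\le7$, or if $12k\le Z_1(\mathbf A)Z_1(\mathbf B)$, then $m_1(\mathbf A\otimes\mathbf B)\ge k$.*

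The proof builds dual certificates, as in [4], from the following extensions.

**Lemma 1.** *Let $|I|\le m_1(\mathbf A)$ and $0\ne\alpha\in\mathbb R^I$. Some vector $\tilde\alpha$ in the row space of $\mathbf A$ equals $\alpha$ on $I$ and satisfies*
$$|\tilde\alpha_i|<\min\big(\|\alpha\|_\infty,\ 2\|\alpha\|_1/Z_1(\mathbf A)\big),\qquad i\notin I.$$

*Proof.* Call the right side $\mu$. A nonzero $v\in\operatorname{Ker}\mathbf A$ has $\|v_I\|_1<\|v_{I^c}\|_1$, hence $\|v\|_\infty<2\|v_{I^c}\|_1/Z_1(\mathbf A)$. Therefore $|\langle\alpha,v_I\rangle|<\mu\|v_{I^c}\|_1$. The functional $v_{I^c}\mapsto-\langle\alpha,v_I\rangle$ is thus well defined on a subspace of $\ell^1(I^c)$, and its norm is less than $\mu$ by compactness. Take a Hahn–Banach extension as $\tilde\alpha_{I^c}$. Then $\tilde\alpha$ is orthogonal to $\operatorname{Ker}\mathbf A$. ∎

*Proof of Theorem 2.* Let $0\ne z\in\operatorname{Ker}(\mathbf A\otimes\mathbf B)$. Let $S$ be a set of $k$ positions, occupying rows $I$ and columns $J$. Let $\sigma$ be the sign pattern of $z$ on $S$, with $+1$ at zero entries, and put $\sigma=0$ on $(I\times J)\setminus S$. Tildes denote the extensions of Lemma 1, from $I$ for $\mathbf A$ and from $J$ for $\mathbf B$.

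We construct a matrix $F$ in the tensor product of the two row spaces such that
$$F=\sigma\text{ on }S,\qquad |F|\le1\text{ on }I\times J,\qquad |F|<1\text{ elsewhere}. \tag{3}$$
This suffices. By independence of the atoms, $z$ is not supported in $I\times J$. So $\langle F,z\rangle=0$ gives $\|z_S\|_1<\|z_{S^c}\|_1$.

*The case $k\le7$.* Call two rows of $\sigma$ compatible if they agree, up to a global sign, on their common support. At most three rows have two or more nonzero entries.

If there are three such rows, some two are compatible. Indeed, two of them have exactly two entries. If these are incompatible, they occupy the same two columns and have opposite sign products. The third row then either misses one of those columns or has the same sign product there as one of the two rows.

It follows that there are $\beta_1,\beta_2\in\{\pm1\}^J$ such that each row agrees on its support with one of $\pm\beta_1,\pm\beta_2$. Hence
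$$\sigma=\alpha_1\beta_1^T+\alpha_2\beta_2^T\quad\text{on }S,$$
where $\alpha_1,\alpha_2\in\{0,\pm1\}^I$ have complementary supports. Let $\phi_\pm$ extend the sign vectors $\alpha_1\pm\alpha_2$, and put
$$F=\tfrac12(\phi_++\phi_-)\tilde\beta_1^T+\tfrac12(\phi_+-\phi_-)\tilde\beta_2^T.$$
Then $F=\sigma$ on $S$, and
$$|F_{ij}|\le\max(|\phi_+(i)|,|\phi_-(i)|)\,\max(|\tilde\beta_1(j)|,|\tilde\beta_2(j)|).$$
This proves (3).

*The case $12k\le Z_1(\mathbf A)Z_1(\mathbf B)$.* We use the Boolean sum formula of bivariate interpolation [5]. Let $\phi_i$ and $\psi_j$ extend the coordinate vectors of $\mathbb R^I$ and $\mathbb R^J$. Let $\beta_i$ be row $i$ of $\sigma$, and $\alpha_j$ its column $j$. Put
$$F=\sum_{i\in I}\phi_i\tilde\beta_i^T+\sum_{j\in J}\tilde\alpha_j\psi_j^T-\sum_{(i,j)\in S}\sigma_{ij}\phi_i\psi_j^T.$$
On a row $i\in I$ the last two sums cancel, so that row of $F$ is $\tilde\beta_i$. Likewise, column $j\in J$ is $\tilde\alpha_j$. On $I^c\times J^c$, Lemma 1 bounds each of the three sums strictly by $4k/(Z_1(\mathbf A)Z_1(\mathbf B))$ in modulus. This proves (3). ∎

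Our examples need unit atoms, which we obtain by **splitting**. A column $g$ of a matrix $\mathbf A_0$, with $\|g\|_2<1$, is replaced by a cluster of $n\ge2$ atoms
$$g+\sqrt{1-\|g\|_2^2}\;s_t,\qquad 1\le t\le n.$$
Here the $s_t$ are the unit vertices of a centered regular simplex in a new orthogonal subspace, one subspace for each cluster. A unit column is kept as a cluster of size one. The result $\mathbf A$ is a dictionary of its span.

Let $T_{\mathbf A}$ distribute each coefficient evenly over its cluster. The only relation among the $s_t$ is $\sum s_t=0$, so
$$\mathbf AT_{\mathbf A}=\mathbf A_0,\qquad \operatorname{Ker}\mathbf A=T_{\mathbf A}\operatorname{Ker}\mathbf A_0. \tag{4}$$
In particular, $\mathbf A_0z\mathbf B_0^T=0$ implies $T_{\mathbf A}zT_{\mathbf B}^T\in\operatorname{Ker}(\mathbf A\otimes\mathbf B)$.

**Example 1.** *For all positive integers $m,a,b$, there are dictionaries with*
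$$m_1(\mathbf A),m_1(\mathbf B)\ge m,\qquad Z_1(\mathbf A)\ge2a,\quad Z_1(\mathbf B)\ge2b,\qquad m_1(\mathbf A\otimes\mathbf B)<8ab.$$

Take
$$X=\begin{pmatrix}1&1&1\\1&-1&-1\\1&1&-1\\1&-1&1\end{pmatrix},\quad
Y=\begin{pmatrix}1&1&-1\\1&1&1\\1&-1&1\\1&-1&-1\end{pmatrix},\quad
\sigma=\begin{pmatrix}1&1&0\\1&-1&1\\1&-1&-1\end{pmatrix}.$$
The rows of $X$, and those of $Y$, exhaust $\{\pm1\}^3$ up to sign. Hence $\|Xh\|_\infty=\|Yh\|_\infty=\|h\|_1$ for all $h\in\mathbb R^3$.

With $e=(1,1)$ and $d=(1,-1)$, let $(u_l,v_l)$, $1\le l\le6$, be the pairs of sign vectors
$$\big((e,\pm d),(e,\pm d)\big),\qquad\big((d,\pm e),(\pm e,e)\big),\qquad\big((d,\pm d),(\mp d,e)\big),$$
taking upper signs together or lower signs together. Direct computation gives
$$X\sigma Y^T=\begin{pmatrix}2&2&4&4\\2&2&-4&-4\\0&4&2&-2\\4&0&-2&2\end{pmatrix}=\sum_{l=1}^6u_lv_l^T. \tag{5}$$

Let $\mathbf A_0=\varepsilon[X,\tfrac89u_1,\dots,\tfrac89u_6]$, with $\varepsilon=1/2$ if $a=1$ and $\varepsilon=1/4$ otherwise. Split its first three columns into $a$ atoms each, and the other six into $n=20(m+a)$ atoms each.

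Consider a nonzero $v\in\operatorname{Ker}\mathbf A$. By (4), it is constant on clusters, and its cluster sums $(h,y)\in\mathbb R^3\times\mathbb R^6$ satisfy
$$\|h\|_1=\|Xh\|_\infty\le\tfrac89\|y\|_1.$$
Any $m$ entries of $v$ have $\ell^1$ mass at most $(\frac89+\frac1{20})\|y\|_1$. The other entries have mass at least $\frac{19}{20}\|y\|_1$, which is larger. Thus $m_1(\mathbf A)\ge m$. Moreover,
$$\|v\|_\infty\le\max(\|h\|_1/a,\ \|y\|_1/n)\le\|v\|_1/(2a),$$
so $Z_1(\mathbf A)\ge2a$.

Build $\mathbf B$ in the same way from $Y$, the $v_l$ and $b$. By (5), the block diagonal matrix $\sigma\oplus(-\frac{81}{64}\mathrm{Id}_6)$ lies in $\operatorname{Ker}(\mathbf A_0\otimes\mathbf B_0)$. After splitting, its first block has $8ab$ nonzero entries of total mass $8$. Its second block has mass $6\cdot\frac{81}{64}<8$. So (2) fails for $k=8ab$. ∎

The example shows that the spread condition in Theorem 2 is optimal up to a constant. Its case $a=b=1$, together with Theorem 2 and the simplex bound, proves $\kappa_1(m)=\min(m,7)$.

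## 3 Highly sparse expansions in a product

For a general measure, the answer depends only on the **dilation function**
$$\Phi_f(\lambda)=\sup_{t>0}\frac{f(\lambda t)}{f(t)}.$$

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $f\in\mathcal M$ and $m\ge1$,*
$$c\,k_f(m)\le\kappa_f(m)\le C\,k_f(m),$$
*where $k_f(m)$ is the least positive integer $k$ with $k\,\Phi_f(mk^{-3/4})\ge m$.*

For $f(t)=t^p$ we have $k_f(m)=\lceil m^{4(1-p)/(4-3p)}\rceil$, which gives the second part of Theorem 1.

In a single dictionary, an $\ell^q$ guarantee implies the same $\ell^p$ guarantee for every $p\le q\le1$ [6, Theorem 3]. The corresponding statement for products has a threshold.

**Theorem 4.** *Let $0<p\le q\le1$. Up to factors depending only on $p$ and $q$, for all $m\ge1$,*
$$\min\{m_p(\mathbf A\otimes\mathbf B):\ m_q(\mathbf A),m_q(\mathbf B)\ge m\}\asymp m^\beta,\qquad
\beta=\frac{\max(0,\ 1/p+1-2/q)}{1/p-1/q+1/4}.$$
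*In particular, this minimum is unbounded in $m$ exactly when $p<q/(2-q)$.*

The relation $1/p=2/q-1$ also occurs in the theory of tensor products of quasi-Banach spaces [13].

### 3.1 An inequality on the kernel

Both lower bounds rest on the next lemma. For $q=1$ it can also be deduced from Lemma 1 and Littlewood's $4/3$ inequality [10]. For $q<1$ we combine two classical ideas: factorizations through Hilbert space restrict to subspaces [12], and they admit Maurey's change of density [11]. We include the arguments.

**Lemma 2.** *Let $0<q\le1$, $1/r=1/q-1/4$, $|I|\le m_q(\mathbf A)$ and $|J|\le m_q(\mathbf B)$. Let $w_1,w_2,\dots>0$ satisfy $\|u\|_q\le\sum_iw_i|u_i|$ for every finite sequence $u$. Then every $z\in\operatorname{Ker}(\mathbf A\otimes\mathbf B)$ satisfies*
$$\|z_{I\times J}\|_r\le C_q\sum_{(i,j)\notin I\times J}w_iw_j|z_{ij}|,$$
*where $C_q\ge1$ depends only on $q$.*

*Proof.* Let $h$ equal $z$ on $I\times J$ and zero elsewhere. For $(i,j)\notin I\times J$, put $\tau_{ij}=w_iw_j|z_{ij}|$. If all $\tau_{ij}$ vanish, then $z=0$. So we may assume $\sum\tau_{ij}=1$.

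*Step 1: factorization.* Define matrices $P,Q$ with one column for each $(i,j)\notin I\times J$, namely
$$-\operatorname{sgn}(z_{ij})\sqrt{\tau_{ij}}\,e_i/w_i\qquad\text{and}\qquad\sqrt{\tau_{ij}}\,e_j/w_j,$$
where $e_i,e_j$ are coordinate vectors. Then $PQ^T=h-z$. The assumption on $w$ and the Cauchy–Schwarz inequality give $\|P\xi\|_q,\|Q\xi\|_q\le\|\xi\|_2$. Also
$$M:=\mathbf Ah\mathbf B^T=(\mathbf AP)(\mathbf BQ)^T.$$

Let $\Pi$ be the orthogonal projection onto the range of $(\mathbf BQ)^T$, and $\Pi'$ the one onto the range of $(\mathbf AP\Pi)^T$. Then
$$M=(\mathbf AP\Pi)(\mathbf BQ\Pi')^T.$$
The matrices $\mathbf AP\Pi$ and $\mathbf BQ\Pi'$ have the same ranges as $M$ and $M^T$, respectively. These ranges lie in the spans of the atoms indexed by $I$ and $J$. We can therefore write
$$\mathbf AP\Pi=\mathbf AU,\qquad \mathbf BQ\Pi'=\mathbf BV,$$
where $U$ and $V$ vanish outside the rows $I$ and $J$. Independence of those atoms gives $h=UV^T$.

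The vector $U\xi$ is supported in $I$, so it is the $\ell^q$-sparsest representation of $\mathbf AP\Pi\xi$. Hence $\|U\xi\|_q\le\|P\Pi\xi\|_q\le\|\xi\|_2$. The same bound holds for $V$.

*Step 2: change of density.* Let $u_i$ be the nonzero rows of $U$. For positive semidefinite $\Sigma$ of trace one, put
$$G(\Sigma)=\sum_i(u_i^T\Sigma u_i)^{q/2}.$$
Let $\Gamma=1/\mathbb E|g|^q$ for a standard normal variable $g$, and let $\xi$ be centered Gaussian with covariance $\Sigma$. Then
$$G(\Sigma)=\Gamma\,\mathbb E\|U\xi\|_q^q\le\Gamma\,\mathbb E\|\xi\|_2^q\le\Gamma.$$

Choose a maximizer $\Sigma$ and put $\rho_i=u_i^T\Sigma u_i$. Every $\rho_i$ is positive, because $t^{q/2}$ has infinite slope at zero. Differentiating along the segment from $\Sigma$ to $\zeta\zeta^T$, for any unit vector $\zeta$, gives
$$\sum_i\rho_i^{q/2-1}\langle u_i,\zeta\rangle^2\le\sum_i\rho_i^{q/2}\le\Gamma.$$
Put $1/s=1/q-1/2$ and $\delta_i=\rho_i^{(2-q)/4}$, with $\delta_i=0$ on zero rows. We have shown that $U=\operatorname{diag}(\delta)U_1$, where $\sum\delta_i^s\le\Gamma$ and $U_1$ has Euclidean operator norm at most $\sqrt\Gamma$.

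Treating $V$ likewise, we obtain $h_{ij}=\delta_iW_{ij}\delta'_j$, where $\sum(\delta'_j)^s\le\Gamma$ and $W$ has operator norm at most $\Gamma$.

*Step 3: Hölder's inequality.* Since $s(1-r/4)=r$,
$$|h_{ij}|^r=\big(\delta_i^sW_{ij}^2\big)^{r/4}\big((\delta'_j)^sW_{ij}^2\big)^{r/4}\big(\delta_i^s(\delta'_j)^s\big)^{1-r/2}.$$
The three outer exponents are positive and sum to one. Every row and column of $W$ has Euclidean norm at most $\Gamma$. Therefore $\sum|h_{ij}|^r\le(\Gamma^3)^{r/2}(\Gamma^2)^{1-r/2}$. ∎

### 3.2 Proof of the lower bounds

Fix $0\ne z\in\operatorname{Ker}(\mathbf A\otimes\mathbf B)$ and list its entries by decreasing modulus. Number the rows and the columns in order of first appearance in this list. The $l$-th entry then has row and column indices at most $l$. Take $I=J=\{1,\dots,m\}$, so that $I\times J$ contains the first $m$ entries.

*Theorem 3.* Write $H(k)=k\,\Phi_f(mk^{-3/4})$ and $k_f=k_f(m)$. Since $H(m)\ge m$, we have $k_f\le m$. For $\theta\ge1$, admissibility gives $f(\theta t)\le\theta f(t)$, and consequently
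$$H(\theta k)\ge\theta^{1/4}H(k). \tag{6}$$

Let $t=m^{-1}\sum_{l>m}z_l^*$, which is positive, and let $1\le k\le m/2$. Apply Lemma 2 with $q=1$ and $w_i=1$. By Hölder's inequality, the mean of $z_1^*,\dots,z_k^*$ is at most $\bar z:=C_1mtk^{-3/4}$. Since $f(u)\le(1+u/\bar z)f(\bar z)$ for all $u\ge0$,
$$\sum_{l\le k}f(z_l^*)\le2kf(\bar z)\le2C_1H(k)f(t).$$

On the other hand,
$$\sum_{l>k}f(z_l^*)\ge\tfrac m2f(t).$$
If $z_m^*\ge t$, this follows from the terms $k<l\le m$. Otherwise $f(z_l^*)\ge z_l^*f(t)/t$ for every $l>m$, and those terms sum to at least $mf(t)$.

Thus (2) holds when $4C_1H(k)<m$. By (6) and the minimality of $k_f$, this is the case for $1\le k\le(k_f-1)/(4C_1)^4$, and all such $k$ are at most $m/2$. Together with $\kappa_f(m)\ge1$, this gives $\kappa_f(m)\ge c\,k_f$.

*Theorem 4.* If $\beta=0$, the elementary bound $m_p\ge1$ suffices. Otherwise choose $\gamma$ with
$$1/q-1<\gamma<(1/p-1)/2,$$
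and put $w_i=C'm^{1/q-1}\max(1,i/m)^\gamma$.

For $q=1$, take $C'=1$. For $q<1$, a large enough $C'=C'(p,q)$ ensures $\sum_iw_i^{-q/(1-q)}\le1$. In both cases Hölder's inequality shows that the weights satisfy the assumption of Lemma 2.

The weights are non-decreasing and $z_l^*\le l^{-1/p}\|z\|_p$. Hence
$$\|z_{I\times J}\|_r\le C_q\sum_{l>m}w_l^2z_l^*\le C''m^{2/q-1-1/p}\|z\|_p,$$
with $C''=C''(p,q)$. Since $p<r$, for $k\le m$ we obtain
$$\Big(\sum_{l\le k}(z_l^*)^p\Big)^{1/p}\le k^{1/p-1/r}\|z_{I\times J}\|_r\le C''\big(k/m^\beta\big)^{1/p-1/r}\|z\|_p.$$
The right side is less than $2^{-1/p}\|z\|_p$ when $k\le c(p,q)m^\beta$. As $\beta<1$, criterion (2) and the bound $m_p\ge1$ finish the proof. ∎

### 3.3 Extremal dictionaries

We use Kashin's splitting theorem [9]: there is an absolute constant $0<c_0\le1$ such that, for every even $L$, some subspace $E\subset\mathbb R^L$ of dimension $L/2$ satisfies
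$$\|u\|_1\ge c_0\sqrt L\,\|u\|_2,\qquad u\in E\cup E^\perp.$$
Put $\eta=c_0^2/4$. A unit vector in $E\cup E^\perp$ has at least $\eta L$ entries of modulus at least $\eta/\sqrt L$. Indeed, the smaller entries contribute at most $c_0\sqrt L/2$ to its $\ell^1$ norm, and the others contribute at most the square root of their number.

Fix an even integer $C_0>16/\eta^4$.

**Lemma 3.** *Let $0<q\le1$ and let $n\le m$ be a power of two. There are dictionaries $\mathbf A,\mathbf B$, with $2C_0m$ atoms each and $m_q(\mathbf A),m_q(\mathbf B)\ge m$, whose product has a kernel vector consisting of $4n^2$ entries of modulus*
$$\mu=m^{2/q-1}n^{1/2-2/q},$$
*at most $4C_0m$ further entries of modulus one, and zeros.*

*Proof.* Put $L=C_0m$ and $\lambda=(m/n)^{1/q-1/2}$. Let $O$ be an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$, and set
$$\Lambda=\lambda O\oplus\mathrm{Id}_{L-n},\qquad\Lambda'=\lambda\,\mathrm{Id}_n\oplus\mathrm{Id}_{L-n}.$$
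Choose matrices $\mathbf A_0,\mathbf B_0$ with kernels $\Lambda E$ and $\Lambda'E^\perp$, scaled so that their columns have norm less than one.

Let $v=\Lambda u$ with $u\in E$ a unit vector, and let $|I|\le m$. Treating the first $n$ coordinates separately gives
$$\|v_I\|_q^q\le n^{1-q/2}\lambda^q+m^{1-q/2}=2m^{1-q/2}.$$
Outside $I$ and the first $n$ coordinates, at least $\eta L-2m\ge\eta L/2$ entries have modulus at least $\eta/\sqrt L$. Therefore
$$\|v_{I^c}\|_q^q\ge\tfrac12\eta^2L^{1-q/2}>2m^{1-q/2}.$$
So $\mathbf A_0$ satisfies (2) for $f(t)=t^q$ and $k=m$. The same argument applies to $\mathbf B_0$.

With $P_E$ and $P_{E^\perp}$ the orthogonal projections,
$$\lambda^2O\oplus\mathrm{Id}_{L-n}=\Lambda P_E\Lambda'^T+\Lambda P_{E^\perp}\Lambda'^T.$$
The first summand is annihilated by $\mathbf A_0$ on the left, and the second by $\mathbf B_0^T$ on the right. The sum is thus in $\operatorname{Ker}(\mathbf A_0\otimes\mathbf B_0)$.

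Finally, split every column in two. By (4), up to a common scalar, this repeats each entry of a kernel vector of a factor twice, which preserves (2). It repeats each entry of the product kernel vector four times. ∎

*Upper bound in Theorem 3.* Let $n$ be the least power of two with $n^2\ge(2C_0)^4k_f$. Then $n^2\le4(2C_0)^4k_f$. If $n>m$, the simplex bound suffices.

Otherwise apply Lemma 3 with $q=1$, so that $\mu=m(n^2)^{-3/4}$. By (6),
$$n^2\Phi_f(\mu)=H(n^2)\ge2C_0m.$$
Hence some $t>0$ has $4n^2f(\mu t)>4C_0mf(t)$. The kernel vector multiplied by $t$ violates (2) for $k=4n^2$. Thus $\kappa_f(m)<4n^2\le Ck_f$. ∎

*Upper bound in Theorem 4.* In Lemma 3, the inequality $n^2\mu^p\ge C_0m$ is equivalent to
$$(n^2)^{1/p-1/q+1/4}\ge C_0^{1/p}\,m^{1/p+1-2/q}.$$
It holds for some power of two $n$ with $n^2\le C(p,q)m^\beta$. If $n\le m$, it gives $m_p(\mathbf A\otimes\mathbf B)<4n^2$. Otherwise the simplex bound suffices. ∎

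### 3.4 Explicit classes of measures

The number seven is not special to $\ell^1$. For each admissible measure, the worst case either stops at seven or grows at least like a power of $m$.

**Corollary 1.** *Let $f\in\mathcal M$.*

1. *If $\Phi_f(\lambda)=\lambda$ for all $\lambda\ge1$, then $\kappa_f(m)=\min(m,7)$.*
2. *Otherwise $\kappa_f(m)\ge c_fm^{\epsilon_f}$ for some $c_f,\epsilon_f>0$.*
3. *The ratio $\kappa_f(m)/m$ is bounded away from zero if and only if $f$ lies between two positive constants on $(0,\infty)$.*

*Proof.* 1. The lower bound follows from (1). For the upper bound, take Example 1 with $a=b=1$, and scale its kernel vector so that the nonzero moduli lie in some interval $[1,\lambda]$. Given $\epsilon>0$, choose $t$ with $f(\lambda t)\ge(1-\epsilon)\lambda f(t)$. Then
$$(1-\epsilon)uf(t)\le f(ut)\le uf(t),\qquad 1\le u\le\lambda.$$
The eight entries in Example 1 carry strictly more than half of the $\ell^1$ mass. For small $\epsilon$, the vector multiplied by $t$ therefore violates (2) for $f$. The simplex bound covers $m<7$.

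2. For some $\lambda_0>1$ we have $\Phi_f(\lambda_0)=\lambda_0^p$ with $0\le p<1$. Since $\Phi_f$ is non-decreasing and submultiplicative, $\Phi_f(\lambda)\le\lambda_0\lambda^p$ for $\lambda\ge1$. Thus $m\le\lambda_0m^pk_f^{1-3p/4}$, and Theorem 3 applies.

3. The condition on $f$ says that $\Phi_f$ is bounded. Apply Theorem 3 and the inequalities
$$m/\sup\Phi_f\le k_f(m)\le\lceil m/\Phi_f(m^{1/4})\rceil.\qquad∎$$

The first case includes every $f$ with finite slope at zero, such as $\log(1+t)$, $\min(t,1)$ and $t/(1+t)$. It also includes every $f$ of linear growth at infinity, such as the measure in [6, (13)].

## 4 Conclusion and consequences for sparse priors

We have determined the worst-case recovery guarantee in a product of two real dictionaries with a given $\ell^1$ guarantee: exactly for $\ell^1$, and up to absolute constants for every admissible measure. Requiring equal factors would not change it. The orthogonal union $\mathbf D$ of $\mathbf A$ and $\mathbf B$ keeps their common guarantee, and $\mathbf D\otimes\mathbf D$ contains $\mathbf A\otimes\mathbf B$.

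Gribonval and Nielsen interpret (1) as robustness of noise-free MAP estimation to the choice of a sparse prior. Our examples show that this robustness does not pass from the factors to the product. For fixed $p<1$ and large $m$, Theorem 1 guarantees that $\ell^p$ minimization recovers every eight-term expansion in Example 1, while the Laplacian prior fails on one of them.

Theorem 2 restores robustness when the spreads are large. The spread is at least $1+1/M$ for a dictionary of coherence $M$ [6]. So factors with $m_1\ge m$ and coherence at most $(12m)^{-1/2}$ have a product in which every admissible measure recovers $m$ terms. The coherence bound alone gives only about $\sqrt{3m}$.

Our results concern exact data, real coefficients and recovery on all supports. The upper bounds persist when further factors are added, but we have not determined the sharp $\ell^p$ exponent for three or more factors.
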